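\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{a4wide}

\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\mX}{\bm X}
\newcommand{\mM}{\bm M}
\newcommand{\vbeta}{\bm\beta}
\newcommand{\hb}{\widehat{\bm\beta}}
\newcommand{\veta}{\bm\eta}
\newcommand{\vmu}{\bm\mu}
\newcommand{\vtheta}{\bm\theta}
\newcommand{\veps}{\bm\varepsilon}
\newcommand{\vy}{\bm y}
\newcommand{\vw}{\bm w}
\newcommand{\vu}{\bm u}
\newcommand{\vb}{\bm b}
\newcommand{\ve}{\bm e}
\newcommand{\tail}{\overline{\Phi}}
\allowdisplaybreaks

\title{\textbf{The Sparsity Limit of Convex Regularization\\ in Unit-Sum Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

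\begin{document}
\maketitle

\begin{abstract}
\noindent If regression weights must sum to one, $\ell_1$-regularization produces only limited sparsity. This paper asks how much more can be produced by any convex penalty that is fixed before the response is observed. Under Gaussian noise of level $\sigma$, we require an excess risk of at most $\delta$ over the best convex combination of the $m$ regressors, for all means within distance $R$ of their convex hull. For orthogonal designs and $13\sigma\sqrt{\log m}\le\delta\le1$, we determine the smallest worst-case expected number of non-zero weights up to a constant factor. With $n$ of order $\min(m,\,R^2/\delta^2+1/\delta)$, it is of order $n$ if $n\sigma\le1$, and asymptotic to $\sqrt{2\log(n\sigma)}/\sigma$ as $n\sigma\to\infty$. Since $\lceil2/\delta\rceil$ weights suffice for $\ell_0\ell_1$-regularization, convexity can square the number of weights. This gap persists in general designs that satisfy a restricted eigenvalue condition. We also show that exact replication of long-only $k$-asset portfolios by a continuous rule takes $(1/2+o(1))k^2$ assets in the worst design.
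\end{abstract}

\section{Introduction}

Portfolios, forecast combinations and synthetic controls are fitted by regressions whose weights add up to one, and users often want few of these weights to be non-zero. For a $t$-vector $\vy$ and a $t\times m$ matrix $\mX$, \citet{KB} propose $\ell_0\ell_1$-regularization,
\begin{align}\label{l0l1}
\min_{\vbeta}\|\vy-\mX\vbeta\|_2^2,\quad\text{s.t. }\sum_{i=1}^m\beta_i=1,\quad\|\vbeta\|_0\le k,\quad\|\vbeta\|_1\le1+2s .
\end{align}
They accept the non-convex restriction because $\ell_1$-regularization alone, as used by \citet{Brodie} and \citet{DeMiguel}, has a sparsity floor: it cannot be tightened beyond $s=0$. For orthogonal designs they express this floor in the gaps between the largest elements of $\mX'\vy$. They also observe that the floor falls as the noise grows, if the true weights are equal.

This leaves open whether the floor is a defect of the $\ell_1$-norm or of convexity. The closest result that we know is due to \citet{LRS}, who note that a convex penalty cannot be smaller at every vertex of the simplex than at its center. Like \citet{Pilanci} and \citet{Kyrillidis}, they turn to a non-convex method. Their observation concerns the values of the penalty and does not bound the number of non-zero weights. A convex penalty may favor some variables over others, and we will see that it can then get far below the $\ell_1$ floor.

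In standard regression, lower bounds for convex penalties are given by \citet{Bellec} and \citet{CM}, and for coordinate-separable penalties by \citet{ZWJ}. These bound the risk, and not the sparsity at a given risk. Conflicts between sparsity and stability are shown by \citet{Xu} for learning algorithms with redundant features, and by \citet[Lemma 2]{LB} for continuous thresholding operators. For arbitrary methods on the simplex, order $1/\delta$ weights are sufficient and in general necessary for an excess loss of $\delta$ \citep{Pisier,Jaggi}. We show that convex regularization can need order $1/\delta^2$, and we find how much of this cost is removed by noise.

To state the problem, let $m\ge2$, let $\calH$ be the set of $m$-vectors that sum to one, and let $\Delta$ be the set of non-negative vectors in $\calH$. Suppose that
\begin{align*}
\vy=\vmu+\sigma\veps,\qquad\veps\sim N(\bm0,\bm I_t),\qquad\text{and write}\qquad D(\vmu):=\min_{\vw\in\Delta}\|\vmu-\mX\vw\|_2 .
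\end{align*}
In index tracking, $D(\vmu)$ is the tracking error of the best long-only portfolio. Fix $R\ge0$ and $\delta>0$. We call an estimator $\hb:\Reals^t\to\calH$ \emph{accurate} if
\begin{align}\label{accurate}
\E\|\vmu-\mX\hb\|_2^2\le D(\vmu)^2+\delta\qquad\text{whenever }D(\vmu)\le R,
\end{align}
and we define its \emph{size} as $K(\hb):=\sup\{\E\|\hb\|_0\mid D(\vmu)\le R\}$. A \emph{convex estimator} is a measurable choice of
\begin{align}\label{convex}
\hb\in\argmin_{\vbeta\in\calH}\ \|\vy-\mX\vbeta\|_2^2+h(\vbeta),
\end{align}
where $h:\calH\to(-\infty,\infty]$ is convex, lower semicontinuous and not identically infinite, and the minimum is attained for every $\vy$. The penalty may depend on $\mX$, $\sigma$, $R$ and $\delta$, but it is non-random and does not depend on $\vy$. Examples are weighted $\ell_1$-norms, the elastic net and all convex restrictions. Finally, let
\begin{align}\label{Nn}
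N:=\frac{4R^2}{\delta^2}+\frac1\delta,\qquad n:=\left(\frac1m+\frac1N\right)^{-1}.
\end{align}

Our main result concerns orthogonal designs with $13\sigma\sqrt{\log m}\le\delta\le1$. It says that the smallest size $K^*$ of an accurate convex estimator satisfies
\begin{align}\label{main}
F(n,\sigma)\le K^*\le F(74n,\sigma)+2 .
\end{align}
Here $F$ is an explicit function, and $F(m,\sigma)$ is within one of the expected $\ell_1$ floor for $m$ equal weights. So the floor of \citet{KB} binds every convex penalty. A better penalty can only replace the number of variables $m$ by the effective number $n$.

Table \ref{tab} shows the consequences in the usual scaling $\sigma=t^{-1/2}$. At $\delta=t^{-1/4}$, problem \eqref{l0l1} is accurate with order $t^{1/4}$ weights, while every accurate convex estimator has a size of order at least $t^{1/2}$.

\begin{table}[h!]
\centering
\begin{tabular}{lcc}
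\hline\hline
&$0<a\le1/4$&$1/4<a<1/2$\\
\hline
$\ell_1$-regularization, $s=0$&$\sim\sqrt{t\log t}$&$\sim\sqrt{t\log t}$\\
Best convex penalty&$\asymp t^{2a}$&$\sim\sqrt{(4a-1)\,t\log t}$\\
$\ell_0\ell_1$-regularization, $s=0$&$\asymp t^{a}$&$\asymp t^{a}$\\
\hline\hline
\end{tabular}
\caption{Size at accuracy $\delta=t^{-a}$ as $t\to\infty$, for an orthogonal design with $m=t$, $\sigma=t^{-1/2}$ and fixed $R>0$. The symbol $\asymp$ denotes equal order, and $\sim$ a ratio that tends to one.}
\label{tab}
\end{table}

The paper makes four contributions. [1] For orthogonal designs, we show that no symmetric convex penalty is ever sparser than $\ell_1$-regularization with $s=0$, and we compute the expected floor for equal weights to within one variable. [2] We prove \eqref{main}. The lower bound extends to all estimators with Lipschitz weights, and the upper bound is attained by a weighted $\ell_1$-norm. [3] We prove lower bounds for general designs under eigenvalue conditions, which allow $m>t$. [4] We show that exact replication of long-only $k$-asset portfolios by a continuous rule takes between $k(k+1)/2$ and $k(k+1)/2+k-1$ assets in the worst design. Sections \ref{sec:orth} to \ref{sec:index} treat these points in turn, and the longer proofs are collected in the Appendix.

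\section{Orthogonal Design}\label{sec:orth}

We begin with a fact that holds for every design. Moving from a solution of \eqref{convex} a small step towards any $\vbeta\in\calH$ shows that
\begin{align}\label{vi}
2(\vy-\mX\hb)'\mX(\vbeta-\hb)\le h(\vbeta)-h(\hb).
\end{align}
Apply this to two responses $\vy$ and $\widetilde\vy$, each time with the other solution as $\vbeta$, and add the results. The Cauchy--Schwarz inequality then gives the well-known bound
\begin{align}\label{lip}
\|\mX\hb(\vy)-\mX\hb(\widetilde\vy)\|_2\le\|\vy-\widetilde\vy\|_2 .
\end{align}

In this section and the next, $\mX'\mX=\mX\mX'=\bm I_m$. We write $\vtheta=\mX'\vmu$ and $\veta=\mX'\vy=\vtheta+\sigma\veps$, and we let $\vu$ be the vector with all elements equal to $1/m$. With $s=0$, $\ell_1$-regularization returns the projection $\Pi(\veta)$ of $\veta$ on $\Delta$. Its elements are $\Pi_i(\veta)=(\eta_i-\tau)_+$, where the threshold $\tau$ makes them sum to one.

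\subsection{Symmetric Penalties}

Suppose that $h$ is invariant under permutations of the weights, and that $\widehat\beta_i>\widehat\beta_j$. If $\vbeta$ is obtained from $\hb$ by exchanging these two elements, then the right-hand side of \eqref{vi} vanishes, so that
\begin{align*}
\widehat\beta_i-\widehat\beta_j\le\eta_i-\eta_j .
\end{align*}
Now suppose that $\eta_j>\tau$ but $\widehat\beta_j\le0$ for some $j$. Every positive weight then satisfies $\widehat\beta_i\le\eta_i-\eta_j<(\eta_i-\tau)_+$. So the positive weights sum to less than one, which is impossible. We have proved the following.

\begin{prp}\label{prp:sym}
Let $\mX$ be orthogonal and let $\hb$ be a convex estimator with a permutation-invariant penalty. For every $\veta$ and $j$, if $\Pi_j(\veta)>0$ then $\widehat\beta_j>0$.
\end{prp}

As this holds for every $\veta$, it remains true if the symmetric penalty is selected using the data. Any improvement on $\ell_1$-regularization must therefore treat the variables unequally. To handle such penalties, we study the expected number of non-zero weights.

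\subsection{Properties of the Floor as a Function of $n$ and $\sigma$}

Let $\phi$ and $\tail$ be the standard normal density and upper tail probability. The function $G(z):=\int_z^\infty\tail(x)\,\mathrm dx=\E(\varepsilon_1-z)_+$ decreases from $\infty$ to $0$. For positive $a$, $n$ and $\sigma$, define
\begin{align*}
g(a):=\tail\{G^{-1}(a)\},\qquad F(n,\sigma):=n\,g\!\left(\frac1{n\sigma}\right),
\end{align*}
and put $g(0):=0$ and $F(n,0):=n$. In words, $F(n,\sigma)$ is the expected number of non-zero terms among $n$ variables $\sigma(\varepsilon_i-z)_+$, where $z$ is set so that their expected sum is one.

The hazard rate $\nu:=\phi/\tail$ is increasing and convex on the real line \citep{Sampford}. With $a=G(z)$ we find
\begin{align*}
g'(a)=\nu(z),\qquad g''(a)=-\nu'(z)/\tail(z).
\end{align*}
The ratio $\nu'/\tail$ is positive and increasing in $z$, and $z$ is decreasing in $a$. Hence $g$ is increasing and concave, and $g'$ is convex. It follows that
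\begin{align}\label{r}
r(a):=\frac{g(a)}a=\int_0^1g'(xa)\,\mathrm dx\qquad\text{is decreasing and convex.}
\end{align}
As $\sigma F(n,\sigma)=r\{1/(n\sigma)\}$, the function $F$ is increasing in $n$. Since $g$ is increasing, $g\le1$, and $g(1)\ge g\{G(0)\}=1/2$, we also have
\begin{align}\label{Fbounds}
\tfrac12\min(n,1/\sigma)\le F(n,\sigma)\le n,\qquad F(cn,\sigma)\le cF(n,\sigma)\quad\text{for }c\ge1 .
\end{align}
Finally, $\tail(z)\sim\phi(z)/z$ and $G(z)\sim\phi(z)/z^2$ as $z\to\infty$, so that
\begin{align}\label{Fasym}
F(n,\sigma)\sim\frac{\sqrt{2\log(n\sigma)}}{\sigma}\qquad\text{as }n\sigma\to\infty .
\end{align}

The next two lemmas show that $F$ is a lower bound for all Lipschitz weights, and almost an upper bound for the projection. Both are proved in the Appendix.

\begin{lem}\label{lem:iso}
Let every element of $\bm f:\Reals^t\to\calH$ be $\varsigma$-Lipschitz, and let $\vb=\E\bm f(\veps)$. Then $\E\|\bm f(\veps)\|_0\ge F(\|\vb\|_2^{-2},\varsigma)$.
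\end{lem}

\begin{lem}\label{lem:proj}
Let $\sigma>0$. For every $\bm v\in\Reals^m$ and every non-empty $J\subseteq\{1,\dots,m\}$, we have $\E|J\cap\supp\Pi(\bm v+\sigma\veps)|\le F(|J|,\sigma)+1$.
\end{lem}

The unit-sum restriction is essential in Lemma \ref{lem:iso}. A Lipschitz weight that is usually zero has a small mean, but the means have to add up to one.

\medskip
\textbf{Equal weights.} If all elements of $\vtheta$ are equal, as in the noisy example of \citet{KB}, then $\E\Pi(\veta)=\vu$ by symmetry. As $\|\vu\|_2^{-2}=m$, the two lemmas give the expected floor.

\begin{prp}\label{prp:floor}
Let $\mX$ be orthogonal and $\sigma>0$. If all elements of $\vtheta$ are equal, then
\begin{align*}
F(m,\sigma)\le\E\|\Pi(\veta)\|_0\le F(m,\sigma)+1 .
\end{align*}
The upper bound holds for every $\vtheta$.
\end{prp}

\section{Sparsity and Accuracy Under Orthogonality}\label{sec:main}

An asymmetric penalty can escape Lemma \ref{lem:iso} by concentrating its expected weights on a few variables. We now show that an accurate estimator cannot do so for every $\vmu$. After that we construct a penalty that matches the resulting bound.

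\subsection{Lower Bound}

The first step holds for every design. It is a fixed-point argument of the kind used in the study of continuous near-best approximation \citep{KKV}. Let $\hb$ be accurate, fix $\vw\in\Delta$, and assume that
\begin{align*}
\bm d(\vmu):=\E\,\mX\hb(\vmu+\sigma\veps)-\mX\vw
\end{align*}
is continuous in $\vmu$. Let $B$ be the closed ball with center $\mX\vw$ and radius $R$ in the affine space $\mX\calH$, so that $D(\vmu)\le R$ on $B$.

If $\bm d$ has no zero in $B$, then $\vmu\mapsto\mX\vw-R\,\bm d(\vmu)/\|\bm d(\vmu)\|_2$ maps $B$ continuously into itself. By Brouwer's theorem it has a fixed point $\vmu$. At this point, $\vmu$ and the expected fit lie on opposite sides of $\mX\vw$. Writing $d=\|\bm d(\vmu)\|_2$, Jensen's inequality and \eqref{accurate} give
\begin{align*}
(R+d)^2=\|\vmu-\E\mX\hb\|_2^2\le R^2+\delta .
\end{align*}
So $2Rd+d^2\le\delta$, and therefore $Nd^2=(2Rd/\delta)^2+d^2/\delta\le(2Rd+d^2)/\delta\le1$. If $\bm d$ does have a zero in $B$, the same conclusion holds at that zero.

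\begin{lem}\label{lem:fix}
Let $\mX$ be arbitrary, let $\hb$ be accurate, and let $\E\mX\hb$ be continuous in $\vmu$. For every $\vw\in\Delta$ there is a $\vmu\in\mX\calH$ with $D(\vmu)\le R$ at which $\|\E\mX\hb-\mX\vw\|_2^2\le1/N$.
\end{lem}

Return to the orthogonal case, and suppose that every weight is an $L$-Lipschitz function of $\vy$. Then $\vb=\E\hb$ is continuous in $\vmu$. Since $\vb-\vu$ is orthogonal to $\vu$, Lemma \ref{lem:fix} with $\vw=\vu$ yields a $\vmu$ at which
\begin{align*}
\|\vb\|_2^2=\frac1m+\|\vb-\vu\|_2^2\le\frac1m+\frac1N=\frac1n .
\end{align*}
We apply Lemma \ref{lem:iso} to $\bm f(\veps)=\hb(\vmu+\sigma\veps)$ with $\varsigma=L\sigma$, and use that $F$ is increasing in its first argument. If $\sigma=0$, then $\bm f$ is constant and only the continuity of $\hb$ is needed. Convex estimators have $L=1$ by \eqref{lip}.

\begin{prp}\label{prp:lower}
Let $\mX$ be orthogonal. Every accurate estimator whose weights are each $L$-Lipschitz in $\vy$ has $K(\hb)\ge F(n,L\sigma)$. In particular, every accurate convex estimator has $K(\hb)\ge F(n,\sigma)$. If $\sigma=0$, every accurate continuous estimator has $K(\hb)\ge n$.
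\end{prp}

The unfavorable mean lies in $\mX\calH$. So it is a correctly specified unit-sum regression, possibly with some negative true weights.

\subsection{A Matching Penalty}

We leave the first $n_0:=\lceil36N\rceil$ variables unpenalized and put a small charge on the others:
\begin{align}\label{penalty}
h(\vbeta)=\frac{2\delta}3\sum_{i>n_0}|\beta_i|\quad\text{if }\vbeta\in\Delta,\qquad h(\vbeta)=\infty\quad\text{otherwise}.
\end{align}
The sum is empty if $m\le n_0$. The unpenalized variables absorb any weight that is not needed elsewhere. A charged variable is then unlikely to enter unless its mean is large, and only order $N$ means can be that large.

\begin{lem}\label{lem:upper}
Let $\mX$ be orthogonal, $\sigma>0$ and $13\sigma\sqrt{\log m}\le\delta\le1$. The convex estimator with penalty \eqref{penalty} is accurate, and $K(\hb)\le F(74n,\sigma)+2$.
\end{lem}

See the Appendix for the proof. Together with Proposition \ref{prp:lower}, \eqref{Fbounds} and \eqref{Fasym}, this gives our main result.

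\begin{prp}\label{prp:main}
Let $\mX$ be orthogonal, $\sigma>0$, $R\ge0$ and $13\sigma\sqrt{\log m}\le\delta\le1$. Let $K^*$ be the infimum of $K(\hb)$ over all accurate convex estimators. Then
\begin{align*}
F(n,\sigma)\le K^*\le F(74n,\sigma)+2 .
\end{align*}
Consequently, $K^*\asymp n$ if $n\sigma$ is bounded, and $K^*\sim\sqrt{2\log(n\sigma)}/\sigma$ as $n\sigma\to\infty$.
\end{prp}

\subsection{Comparison With $\ell_0\ell_1$-Regularization}\label{sec:compare}

We recall the standard bound for \eqref{l0l1} with $s=0$. It holds for any design whose columns $\bm x_i$ have norm at most one. Let $\vw$ attain $D(\vmu)$, and average $k$ independent columns drawn with probabilities $\vw$. The expected squared distance from this average to $\vmu$ is at most $D(\vmu)^2+1/k$, which is Maurey's argument \citep{Pisier}. So some $\bm v\in\Delta$ with $\|\bm v\|_0\le k$ does at least as well. Comparing the solution $\hb$ of \eqref{l0l1} with $\bm v$ gives
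\begin{align*}
\E\|\vmu-\mX\hb\|_2^2\le\|\vmu-\mX\bm v\|_2^2+2\sigma\,\E\max_i\veps'\bm x_i\le D(\vmu)^2+\frac1k+2\sigma\sqrt{2\log m}.
\end{align*}
If $\delta\ge13\sigma\sqrt{\log m}$, then $k=\lceil2/\delta\rceil$ is therefore accurate for every $R$.

In the orthogonal case with $m\ge1/\delta$, no estimator improves this order. At $\vtheta=\vu$, accuracy requires $\delta\ge\E\|\hb\|_2^2-1/m\ge1/\E\|\hb\|_0-1/m$, by the Cauchy--Schwarz and Jensen inequalities. Table \ref{tab} follows from these two bounds and Propositions \ref{prp:floor} and \ref{prp:main}.

\medskip
\textbf{Imperfect tracking.} For fixed $R>0$, we have $K^*\asymp\delta^{-2}$ throughout the range of Proposition \ref{prp:main} in which $\delta^{-2}\le\min(m,1/\sigma)$. This is the order of $k^2$. The gap is never more than quadratic, since $K^*\le74N+2$.

\medskip
\textbf{Perfect tracking.} If $R=0$, then $n\le1/\delta$, and penalty \eqref{penalty} is as sparse as \eqref{l0l1} up to a constant. Under orthogonality, the gap thus comes from means outside the convex hull of the columns.

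\medskip
\textbf{Instability.} By Proposition \ref{prp:lower} and \eqref{Fbounds}, an accurate estimator of size $K<n/2$ must have $L\ge1/(2\sigma K)$. This covers non-convex penalties and data-driven tuning whenever the resulting weights are Lipschitz. It does not cover a discontinuous selection among asymmetric penalties. Some such exception is unavoidable, as \eqref{l0l1} is itself a selection among convex restrictions, one for each support.

\section{General Case}\label{sec:general}

We now drop orthogonality. The results in this section are lower bounds, and we do not claim that they are attained for every design.

\subsection{Affinely Independent Columns}

Let $\lambda$ be the minimum of $\|\mX\bm v\|_2^2$ over unit vectors $\bm v$ whose elements sum to zero. If $\mX'\mX$ is the sum of a positive semidefinite factor part and a diagonal part, then $\lambda$ is at least the smallest element of the diagonal part, however strong the factors are.

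Suppose that $\lambda>0$. By \eqref{lip}, a convex estimator is $\lambda^{-1/2}$-Lipschitz. Lemma \ref{lem:fix} with $\vw=\vu$ gives a $\vmu$ at which $\|\E\hb-\vu\|_2^2\le1/(\lambda N)$, and Lemma \ref{lem:iso} applies as before.

\begin{prp}\label{prp:full}
If $\lambda>0$, then every accurate convex estimator has
\begin{align*}
K(\hb)\ge F\left(\left\{\frac1m+\frac1{\lambda N}\right\}^{-1},\ \frac\sigma{\sqrt\lambda}\right).
\end{align*}
\end{prp}

\subsection{More Variables Than Observations}

If $m>t+1$, then $\lambda=0$, and the weights need not be continuous. The fit is still Lipschitz, and this is enough to keep the quadratic gap. For $1\le j\le m$, let $\lambda_j$ be the minimum of $\|\mX\bm v\|_2^2$ over unit vectors that sum to zero and have at most $2j$ non-zero elements.

\begin{prp}\label{prp:re}
For every $\mX$ and $1\le j\le m$ with $\lambda_j>0$, every accurate convex estimator has
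\begin{align*}
K(\hb)\ge\frac1{32}\min\left(j,\ \lambda_jN,\ \frac{\sqrt{\lambda_j}}\sigma\right).
\end{align*}
\end{prp}

This is proved in the Appendix. As an example, let $\sigma=t^{-1/2}$, $\delta=t^{-1/4}$ and $\log m\le\sqrt t/169$, and fix $R>0$. Suppose that the columns have norm at most one and that $\lambda_j$ stays away from zero for some $j\ge\sqrt t$. Then every accurate convex estimator has a size of order at least $t^{1/2}$. By Section \ref{sec:compare}, $\ell_0\ell_1$-regularization is accurate with $\lceil2t^{1/4}\rceil$ weights.

\section{Application: Index Replication}\label{sec:index}

The gaps above use targets that no long-only portfolio tracks exactly. In unrestricted designs, a quadratic gap remains even if tracking is perfect and there is no noise. Consider the return vectors of all long-only indexes with at most $k$ constituents,
\begin{align*}
U_k:=\{\mX\vw\mid\vw\in\Delta,\ \|\vw\|_0\le k\}.
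\end{align*}
Problem \eqref{l0l1} replicates each of them with at most $k$ assets. A \emph{continuous replication rule} is a continuous map $\hb:U_k\to\calH$ with $\mX\hb(\vy)=\vy$. Any continuous estimator whose residual sum of squares is always within a finite factor of that of \eqref{l0l1} gives such a rule.

\begin{prp}\label{prp:rep}
Let $k\ge1$ and $q=k(k+1)/2$.
\begin{enumerate}
\item[(i)] There is a design with $m=kq^{k-1}$ columns for which every continuous replication rule holds at least $q$ assets at some $\vy\in U_k$.
\item[(ii)] Every design has a continuous replication rule with non-negative weights that holds at most $q+k-1$ assets at every $\vy\in U_k$.
\end{enumerate}
\end{prp}

Part (i) allows arbitrary short positions. It rests on the fact that a continuous rule cannot drop an asset after a sufficiently small change in $\vy$. A sequence of ever smaller changes therefore forces the rule to act as an online algorithm that never sells. We then use a tree adversary of the kind familiar from online covering and network design \citep{IW,Alon}. The design is exponentially large in $k$, and we do not know whether a design of polynomial size can force order $k^2$ assets.

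\section{Appendix}

\textbf{Proof of Lemma \ref{lem:iso}}: Weights that are $\varsigma$-Lipschitz, sum to one and have mean $\vb$ satisfy $\E\|\bm f(\veps)\|_0\ge F(\|\vb\|_2^{-2},\varsigma)$.

\begin{proof}
If $\varsigma=0$, then $\bm f=\vb$ and the claim is the Cauchy--Schwarz inequality. So let $\varsigma>0$ and $p_i:=\Prob\{f_i(\veps)\ne0\}$. We first show that
\begin{align}\label{pi}
p_i\ge g(|b_i|/\varsigma).
\end{align}
This is clear if $p_i$ is $0$ or $1$. Otherwise write $p_i=\tail(z)$, and let $Z$ be the zero set of $f_i$. The Gaussian isoperimetric inequality \citep{Borell,ST} states that a closed set $Z$ with $\Prob(\veps\notin Z)=\tail(z)$ satisfies $\Prob\{\mathrm{dist}(\veps,Z)>x\}\le\tail(z+x)$ for all $x\ge0$. As $|f_i(\veps)|\le\varsigma\,\mathrm{dist}(\veps,Z)$, integration over $x$ gives $|b_i|\le\varsigma G(z)$. This is \eqref{pi}, because $g$ is increasing and $g\{G(z)\}=p_i$.

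Let $A:=\|\vb\|_1$, so that $A\ge1$. We use \eqref{r} and Jensen's inequality with probabilities $|b_i|/A$ to find
\begin{align*}
\sum_{i=1}^mp_i\ge\frac A\varsigma\sum_{i:\,b_i\ne0}\frac{|b_i|}A\,r\!\left(\frac{|b_i|}\varsigma\right)
\ge\frac A\varsigma\,r\!\left(\frac{\|\vb\|_2^2}{A\varsigma}\right)
\ge\frac1\varsigma\,r\!\left(\frac{\|\vb\|_2^2}\varsigma\right).
\end{align*}
The last expression equals $F(\|\vb\|_2^{-2},\varsigma)$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:proj}}: $\E|J\cap\supp\Pi(\bm v+\sigma\veps)|\le F(|J|,\sigma)+1$.

\begin{proof}
Let $S$ be the support of $\Pi(\bm v+\sigma\veps)$, and let $\vb$ be the mean of this vector. The map $\Pi$ is Lipschitz and piecewise affine, with $\Pi_i(\veta)=\eta_i-(\sum_{l\in S}\eta_l-1)/|S|$ for $i\in S$. Hence, almost everywhere,
\begin{align*}
\partial_i\Pi_i=1_{\{i\in S\}}(1-1/|S|)\in[0,\,1-1/m].
\end{align*}
This is the derivative behind the usual count of degrees of freedom \citep[see, e.g.,][]{SH}. Define $\psi_i(x):=\E[\partial_i\Pi_i(\bm v+\sigma\veps)\mid\varepsilon_i=x]$ and $p_i:=\int\psi_i\phi$.

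Since $\Pi_i\ge0$, its value is at least the integral of $\partial_i\Pi_i$ along the $i$th coordinate from $-\infty$. Taking expectations gives $b_i/\sigma\ge\int\psi_i\tail$. Suppose that $p_i>0$ and write $p_i=\tail(z)$. As $\nu$ is increasing and $0\le\psi_i\le1$, the two factors in
\begin{align*}
\left\{\psi_i(x)-1_{\{x>z\}}\right\}\left\{\tail(x)-\phi(x)/\nu(z)\right\}
\end{align*}
are both non-positive for $x>z$ and both non-negative for $x\le z$. So the product has a non-negative integral. In this integral the terms with $\phi$ cancel, which leaves $\int\psi_i\tail\ge G(z)$. We conclude that $p_i\le g(b_i/\sigma)$, and this also holds if $p_i=0$.

Finally, $g$ is increasing and concave, and $\sum_{i\in J}b_i\le1$. Therefore
\begin{align*}
\E|J\cap S|-1\le\E\left[|J\cap S|\left(1-\frac1{|S|}\right)\right]=\sum_{i\in J}p_i\le|J|\,g\!\left(\frac1{|J|\sigma}\right)=F(|J|,\sigma),
\end{align*}
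as claimed.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:upper}}: Under the stated conditions, penalty \eqref{penalty} gives an accurate estimator of size at most $F(74n,\sigma)+2$.

\begin{proof}
Let $c_i=\delta/3$ for $i>n_0$ and $c_i=0$ otherwise. On $\Delta$ the penalty is $2\bm c'\vbeta$, so $\hb=\Pi(\veta-\bm c)$. Fix $\vmu$ with $D(\vmu)\le R$, and let $\vw=\Pi(\vtheta)$, so that $\|\vtheta-\vw\|_2=D(\vmu)$.

\emph{Accuracy.} Comparing the penalized objective at $\hb$ and at $\vw$ gives
\begin{align*}
\|\vtheta-\hb\|_2^2-\|\vtheta-\vw\|_2^2\le2\sigma\veps'(\hb-\vw)+2\bm c'(\vw-\hb)\le2\sigma(\max_i\varepsilon_i-\veps'\vw)+2\delta/3 .
\end{align*}
The expectation is at most $2\sigma\sqrt{2\log m}+2\delta/3\le(2\sqrt2/13+2/3)\delta<\delta$.

\emph{Size.} Since $\delta\le1$, we have $N\ge1$ and $36\le n_0\le37N$. By \eqref{Nn}, we also have $\min(m,73N)\le74n$. If $m\le n_0$, the claim follows from Lemma \ref{lem:proj} with $J=\{1,\dots,m\}$. So assume that $m>n_0$.

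The average of $\vtheta$ over any $j$ indices lies between $-R/\sqrt j$ and $R/\sqrt j+1/j$, because $\vw\in\Delta$ and $\|\vtheta-\vw\|_2\le R$. For $j\ge36N$ we have
\begin{align}\label{avg}
\frac R{\sqrt j}+\frac1j\le\frac\delta{12}+\frac\delta{36}=\frac\delta9 .
\end{align}
So fewer than $36N$ elements of $\vtheta$ exceed $\delta/9$. Let $J$ consist of their indices together with $1,\dots,n_0$. Then $|J|\le\min(m,73N)\le74n$. By Lemma \ref{lem:proj} with $\bm v=\vtheta-\bm c$, the expected number of non-zero weights in $J$ is at most $F(74n,\sigma)+1$.

It remains to count the weights outside $J$. Let $\tau$ be the threshold of the projection and let $\bar\varepsilon$ be the average of $\varepsilon_1,\dots,\varepsilon_{n_0}$. From $\sum_{i\le n_0}(\eta_i-\tau)\le1$ and \eqref{avg}, we get $\tau\ge\sigma\bar\varepsilon-\delta/9$. If $i\notin J$ and $\widehat\beta_i>0$, then $\theta_i+\sigma\varepsilon_i-\delta/3>\tau$ and $\theta_i\le\delta/9$. This requires $\sigma(\varepsilon_i-\bar\varepsilon)>\delta/9$. The variance of $\varepsilon_i-\bar\varepsilon$ is $1+1/n_0\le37/36$, so
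\begin{align*}
\Prob(\widehat\beta_i>0)\le\exp\left(-\frac{\delta^2}{166.5\,\sigma^2}\right)\le\frac1m .
\end{align*}
The indices outside $J$ thus add at most one to the expected count.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prp:re}}: An accurate convex estimator has a size of at least $\min(j,\lambda_jN,\sqrt{\lambda_j}/\sigma)/32$.

\begin{proof}
Let $\vw$ put weight $1/j$ on $j$ variables. By \eqref{lip}, the fit $\bm f(\vy):=\mX\hb(\vy)$ is $1$-Lipschitz, so Lemma \ref{lem:fix} applies. Take $\vmu$ from that lemma, and write $K=\E\|\hb\|_0$ at this $\vmu$.

We first bound the variance of the fit. For a non-empty index set $S$, let $A_S$ be the affine hull of the columns in $S$. The component of $\bm f$ orthogonal to $A_S$ is constant on $\{\vy\mid\bm f(\vy)\in A_S\}$, and the derivative of a Lipschitz function vanishes almost everywhere on a level set. So the Jacobian of $\bm f$ has rank at most $|S|-1$ almost everywhere on this set. There are finitely many $S$, and the operator norm of the Jacobian is at most one. Its squared Frobenius norm is therefore at most $\|\hb(\vy)\|_0-1$ almost everywhere.

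The Gaussian Poincar\'e inequality states that $\mathrm{Var}\,\varphi(\veps)\le\E\|\nabla\varphi(\veps)\|_2^2$ for Lipschitz $\varphi$. Applied to each element of the fit, it gives $\E\|\bm f-\E\bm f\|_2^2\le\sigma^2K$, which is trivially true if $\sigma=0$. With Lemma \ref{lem:fix} we obtain
\begin{align}\label{var}
\E\|\mX(\hb-\vw)\|_2^2\le1/N+\sigma^2K .
\end{align}

We may assume that $K\le j/8$. By Markov's inequality, $\|\hb\|_0\le2K\le j/4$ with probability at least $1/2$. On this event, $\hb-\vw$ sums to zero, has at most $2j$ non-zero elements, and satisfies
\begin{align*}
\|\hb-\vw\|_2\ge\|\hb\|_2-\|\vw\|_2\ge\frac1{\sqrt{2K}}-\frac1{\sqrt j}\ge\frac1{\sqrt{8K}} .
\end{align*}
So the left-hand side of \eqref{var} is at least $\lambda_j/(16K)$. One of the two terms on the right is then at least $\lambda_j/(32K)$. Hence $K\ge\lambda_jN/32$ or $\sigma K\ge\sqrt{\lambda_j/32}$.
\end{proof}

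\noindent\textbf{Proof of Proposition \ref{prp:rep}(i)}: Some design forces every continuous replication rule to hold $q=k(k+1)/2$ assets.

\begin{proof}
Throughout, $\ve$ with a subscript denotes a standard basis vector. Let $\mM$ be the $k\times k$ matrix with elements
\begin{align*}
M_{ji}=k\gamma_i\,i^{k-j},\qquad\gamma_i=\prod_{l\in\{1,\dots,k\}\setminus\{i\}}(i-l)^{-1}.
\end{align*}
This is a Vandermonde matrix with rescaled columns. So it is invertible, and any $k-j$ columns of its last $k-j$ rows are linearly independent. By Lagrange interpolation, $\sum_i\gamma_iP(i)$ is the coefficient of $x^{k-1}$ in any polynomial $P(x)$ of degree below $k$. Hence $\mM(1/k,\dots,1/k)'=\ve_1$.

Take a complete $q$-ary tree with the root at level $1$ and the leaves at level $k$. The rows of $\mX$ are indexed by the nodes. Each leaf $\ell$, with path $v_1,\dots,v_k=\ell$ from the root, has $k$ columns
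\begin{align*}
\bm x_{\ell,i}=\sum_{j=1}^kM_{ji}\,\ve_{v_j},\qquad i=1,\dots,k .
\end{align*}
We say that these columns lie \emph{under} each of $v_1,\dots,v_k$.

\emph{Claim.} Let $v$ be a node at level $j$. If $\mX\vbeta$ is non-zero in row $v$ and zero in the rows of all proper descendants of $v$, then $\vbeta$ has at least $k-j+1$ non-zero elements under $v$.

To see this, let $a_i$ be the sum of $\beta_{\ell,i}$ over the leaves $\ell$ in the subtree of $v$. For $l\ge j$, the sum of the elements of $\mX\vbeta$ over the level-$l$ nodes of this subtree is $(\mM\bm a)_l$. So $(\mM\bm a)_j\ne0$, while the last $k-j$ elements of $\mM\bm a$ vanish. Therefore $\|\bm a\|_0\ge k-j+1$, which proves the claim.

Let $\hb$ be a continuous replication rule, and suppose that it always holds fewer than $q$ assets. We construct a path $v_1,\dots,v_k$ and strictly positive unit-sum $k$-vectors $\vw_1,\dots,\vw_k$, such that the last non-zero element of $\mM\vw_j$ is the $j$th. Put
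\begin{align*}
\vy_j:=\sum_{l\le j}(\mM\vw_j)_l\,\ve_{v_l},\qquad S_j:=\supp\hb(\vy_j).
\end{align*}
Here $\vy_j\in U_k$, as it results from putting the weights $\vw_j$ on the columns of any leaf in the subtree of $v_j$.

Let $v_1$ be the root and $\vw_1=(1/k,\dots,1/k)'$. By the claim, $|S_1|\ge k$. Given $v_j$ and $\vw_j$ with $j<k$, we have $|S_j|<q$. So $v_j$ has a child $v_{j+1}$ under which no column of $S_j$ lies. Let $\vw_{j+1}$ be $\vw_j+\xi\mM^{-1}\ve_{j+1}$, rescaled to sum to one. For small $\xi>0$ it has the required properties, and $\vy_{j+1}\to\vy_j$ as $\xi\downarrow0$. By continuity we can choose $\xi$ such that $S_{j+1}\supseteq S_j$. By the claim, $S_{j+1}$ also contains at least $k-j$ columns under $v_{j+1}$, and none of these is in $S_j$. Thus $|S_k|\ge k+(k-1)+\dots+1=q$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prp:rep}(ii)}: Every design has a long-only continuous replication rule with at most $q+k-1$ assets.

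\begin{proof}
We use two standard facts. A finite union of polytopes has a triangulation in which each of the polytopes is a subcomplex \citep[Chapter 2]{RS}. The convex hull of a finite set has a triangulation with all vertices in that set \citep{DRS}. The barycentric coordinates of the second triangulation are continuous on the hull, and at each point they are positive only on affinely independent vertices.

Triangulate $U_k$ using the first fact. For every simplex $C$, of any dimension, choose a set $S_C$ of at most $k$ columns whose convex hull contains $C$, and let $\bm z_C$ be the barycenter of $C$. The barycentric subdivision gives continuous functions $\alpha_C\ge0$ on $U_k$ with
\begin{align*}
\sum_C\alpha_C(\vy)=1,\qquad\sum_C\alpha_C(\vy)\,\bm z_C=\vy .
\end{align*}
For each $\vy$, the simplices with $\alpha_C(\vy)>0$ form a chain of faces $C_0\subsetneq\dots\subsetneq C_j$. As $\dim C_j\le k-1$, we have $j\le k-1$.

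Next we use the lifting that underlies the Shapley--Folkman lemma, also known as the Cayley embedding \citep{DRS}. Consider the points $(\bm x_i,\ve_C)$ for all $C$ and $i\in S_C$. Their convex hull contains $(\vy,\bm\alpha(\vy))=\sum_C\alpha_C(\vy)(\bm z_C,\ve_C)$. Fix one triangulation of this hull by the second fact, and let $\omega_{C,i}(\vy)$ be the barycentric coordinates of $(\vy,\bm\alpha(\vy))$. Then $\widehat\beta_i(\vy):=\sum_C\omega_{C,i}(\vy)$ defines a continuous replication rule with values in $\Delta$.

To count its assets, fix $\vy$ and its chain. Since $\sum_i\omega_{C,i}(\vy)=\alpha_C(\vy)$, only the simplices of the chain carry weight. Let $A_l$ be the affine hull of the columns in $S_{C_l}$, so that $\dim A_l\le k-1$. Both $A_{l-1}$ and $A_l$ contain $C_{l-1}$, whose dimension is at least $l-1$. Adding $A_l$ to the affine hull of $A_0,\dots,A_{l-1}$ therefore raises its dimension by at most $k-l$. So the affine hull $A$ of $A_0,\dots,A_j$ satisfies
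\begin{align*}
\dim A\le(k-1)+\sum_{l=1}^{k-1}(k-l)=q-1 .
\end{align*}
The lifted points with positive weight lie in the product of $A$ and the affine hull of $\ve_{C_0},\dots,\ve_{C_j}$, which has dimension at most $q-1+j$. As they are affinely independent, there are at most $q+j\le q+k-1$ of them.
\end{proof}

\end{document}
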